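# Network Adaptive Stabilization: Congestion and the Vector Data Rate Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To stabilize an unstable linear plant over a network, a sensor must compress its measurements into the bits that congestion leaves available. When the rate follows a Markov chain, the exact condition for mean square stabilizability is known for scalar plants. For vector plants, the necessary and sufficient conditions given by Minero et al. in 2009 and 2013 do not match. We close this gap. Our policy keeps a running count of the bits owed to each unstable mode, turns the counts into weights, and maximizes the weighted service in the current network state. It achieves the known necessary condition in every dimension, with arbitrary Jordan structure, partial observations and unbounded noise. More generally, we determine exactly when several plants sharing a finite-state Markov network can be stabilized in any moment $p\ge1$. We also obtain the exact mean square condition for Gaussian fading links in every dimension.

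## I. Introduction

The data rate theorem says that a linear plant can be stabilized over a link of constant rate if and only if the rate exceeds $\sum_i\log|\lambda_i|$, summed over the unstable eigenvalues [2], [3]. On a congested link the average rate no longer decides the matter, because a rare run of slow slots lets the state grow exponentially. For example, a scalar plant with i.i.d. rates $R$ is mean square stabilizable if and only if $\lambda^2\,\mathbb E[2^{-2R}]<1$ [5].

A vector plant has several unstable modes competing for the same bits. Each group of modes yields a necessary condition, obtained by giving the whole link to that group. These conditions appear too generous, since the fastest mode alone may need almost the whole link. This paper answers the question: "Can a single policy serve every group of modes as well as if that group owned the link?"

The answer is yes, and it comes from an idea in federated learning. The NAC-FL policy of Hegde, de Veciana and Mokhtari [1] adapts compression across clients and across time to Markov congestion. It keeps running summaries of its past decisions, linearizes its objective at those summaries, and optimizes the linearization in the observed network state. We apply this idea with modes in the role of clients and the bits owed to them as the summaries. We call the resulting policy Network Adaptive Compression for Stabilization (NAC-S). The fastest mode needs the whole link only on the rare occasions when it has fallen far behind the others, and NAC-S gives it the link on those occasions.

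**Contributions.** We give a necessary and sufficient condition for stabilizing several vector plants over a shared network whose feasible rates depend on a Markov state (Theorem 1). NAC-S achieves it causally, and knowledge of future congestion does not enlarge the region.

For one link the condition reduces to one explicit inequality per mode (Theorem 2). This settles the vector case left open in [5]–[7]. On an erasure link with $n$ modes, a fixed split of the bits can require a rate larger than the optimum by a factor approaching $1+\frac12+\dots+\frac1n$ (Proposition 1).

Finally, the same policy gives the exact condition for Gaussian fading links (Theorem 3).

### A. Related Work

The closest papers are [5]–[7], which build on [3], [4]. Minero, Franceschetti, Dey and Nair [5] solved the scalar problem for i.i.d. rates. For vector plants they proved a family of necessary conditions, and a sufficient condition based on dividing the current rate among the modes. You and Xie [6] treated Markov erasures, and Minero, Coviello and Franceschetti [7] treated general Markov rates. In each case the vector conditions agree only for special plants or channels. For power-constrained fading links, Xu et al. [8], [9] obtained exact conditions for two-dimensional plants and some special higher-dimensional ones. We know of no earlier exact condition for general plants in either model.

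Our tools also have earlier sources. The rule of [1] is related to gradient scheduling [10]. Our weights are a variant of the exponential rule [11]. Rules of this type maximize the decay exponent of the longest queue [12], [13], and Lemma 3 is an exponential-moment form of that principle. Separate bit streams for different modes appear in [14], and assigning bits to the most uncertain coordinate appears in [15]. Our quantizer is a zooming quantizer, as in [16], [17]. The converse extends the entropy-power argument of [3], [5], [7] to several plants with data-dependent scheduling. What is new is that these ingredients can be arranged so that achievability meets the converse. The proofs use no result of these papers.

### B. Paper Organization

Section II gives the model. Section III develops NAC-S and states the main results. Section IV treats erasure and Gaussian links, Section V discusses implementation, and Section VI concludes. Proofs are in the appendices.

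**Notation.** Logarithms are to base 2 unless written $\ln$. We write $|\cdot|$ for the maximum norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, $\rho(\cdot)$ for the spectral radius, and $h(\cdot)$ for differential entropy. The letter $c$ denotes finite constants that do not depend on time.

## II. Model Setup

There are $m$ clients and one server. Client $j$ observes the output of the plant
$$x_{j,t+1}=A_jx_{j,t}+B_ju_{j,t}+w_{j,t},\qquad y_{j,t}=C_jx_{j,t}+v_{j,t}.$$
A *mode* is an eigenvalue $\lambda_i$ of some $A_j$ with $|\lambda_i|\ge1$, counted with algebraic multiplicity. Let $\mathcal I_j$ index the modes of client $j$, let $n\ge1$ be the total number of modes, and put $a_i=\log|\lambda_i|$.

Congestion is described by an exogenous *network state* $S_t$. Each state $s$ has a finite nonempty set $\mathcal R(s)\subset\{0,\dots,r_{\max}\}^m$ of feasible rate vectors. Slot $t$ has three stages.

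- The server observes $S_t$ and chooses $r_t\in\mathcal R(S_t)$. It may use all bits received earlier.
- Client $j$ sends $r_{j,t}$ bits. They may depend on its own observations up to time $t$ and on everything the server knew when it chose $r_t$.
- The server chooses the inputs $u_{j,t}$.

A policy consists of deterministic rules for these stages. Fix $p\ge1$. The system is *$p$-stabilizable* if some policy achieves $\sup_t\mathbb E|x_{j,t}|^p<\infty$ for every $j$.

The problem of [5]–[7] is the *single link* case, $m=1$ and $\mathcal R(s)=\{R(s)\}$, with $p=2$.

## III. Network Adaptive Compression for Stabilization (NAC-S)

We separate the description of the plants from the allocation of the network. Each mode is described by a bit stream of constant rate, and only the allocation reacts to congestion. We use the following assumptions.

**Assumption 1.** Each pair $(A_j,B_j)$ is stabilizable and each pair $(A_j,C_j)$ is detectable.

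**Assumption 2.** The vectors $x_{j,0},w_{j,t},v_{j,t}$ are mutually independent and independent of the network states. Their moments of some order $\alpha>p$ are uniformly bounded, and $\inf_{j,t}h(w_{j,t})>-\infty$.

Assumptions of this kind are customary for data rate theorems. Only the converse uses mutual independence and the entropy bound.

**Assumption 3.** The sequence $(S_t)$ is an irreducible finite Markov chain with transition matrix $P$ and any initial distribution.

The chain may be periodic, so rates that are constant over blocks of slots are included.

### A. Backlog Formulation

Suppose that at times $\tau,2\tau,\dots$ mode $i$ places a word of $b_i$ bits in its own first-in first-out queue. Let $\sigma_{i,t}$ be the number of bits allotted to this queue in slot $t$. If the queue runs out, padding is sent. The *backlog* vector satisfies
$$Q_0=0,\qquad Q_{t+1}=(Q_t-\sigma_t)^++b\,\mathbf 1\{\tau\text{ divides }t+1\}.\tag{1}$$
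Arrivals are deterministic, so the server knows $Q_t$ without being told.

**Lemma 1.** *Under Assumptions 1 and 2, for every $\eta>0$ there are a block length $\tau$, word lengths with $a_i<b_i/\tau\le a_i+\eta$, and encoders and controllers with the following property. For every allocation that depends only on the network states, and every $j$,*
$$\sup_t\mathbb E|x_{j,t}|^p\le c\,\sup_t\mathbb E\big[2^{p\max_iQ_{i,t}}\big].$$

In effect, each undelivered bit doubles the error in its mode. The proof is in Appendix A.

We next describe what the network can deliver. Let $\Theta$ be the set of probability vectors on the modes. For $\theta\in\Theta$, the *price* of client $j$ is $\pi_j(\theta)=\max_{i\in\mathcal I_j}\theta_i$, or zero if $\mathcal I_j$ is empty. The largest weighted service available in state $s$ is
$$\psi(\theta,s)=\max_{r\in\mathcal R(s)}\sum_j\pi_j(\theta)\,r_j .$$
Define
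$$g_\theta(s)=2^{\theta\cdot a-\psi(\theta,s)},\qquad M_\theta(s,s')=g_\theta(s)^pP(s,s'),$$
$$\Lambda(\theta)=\rho(M_\theta),\qquad \Lambda^*=\max_{\theta\in\Theta}\Lambda(\theta).$$
The maximum exists because $\Lambda$ is continuous.

**Lemma 2.** *Under Assumptions 2 and 3, if the system is $p$-stabilizable then $\Lambda^*<1$. This holds even if the server and the clients know all network states in advance.*

The proof, in Appendix C, follows a weighted geometric mean of the server's uncertainties. In state $s$, every policy multiplies this mean by at least $g_\theta(s)$.

### B. NAC-S: Informal Description

By Lemma 1 we should keep the largest backlog small. For a parameter $\beta>0$, replace the maximum by the smooth function
$$V(Q)=\frac1\beta\ln\sum_i\exp(\beta Q_i)\ \ge\ \max_iQ_i .$$
Its gradient is the probability vector
$$\theta_i(Q)=\exp\big(\beta(Q_i-V(Q))\big).\tag{2}$$
To first order, an allocation $\sigma$ lowers $V$ by $\theta(Q)\cdot\sigma$. Following [1], we optimize this linear term in the observed state.

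> **Algorithm 1: NAC-S.** In each slot $t$:
> 1. The server observes $S_t$ and computes $\theta_t=\theta(Q_t)$.
> 2. It chooses $r_t\in\mathcal R(S_t)$ to maximize $\sum_j\pi_j(\theta_t)\,r_j$.
> 3. Client $j$ allots all $r_{j,t}$ bits to its longest queue.
> 4. The backlogs are updated by (1).
>
> Ties are broken by a fixed rule.

By construction,
$$\theta_t\cdot\sigma_t=\psi(\theta_t,S_t).\tag{3}$$
For small $\beta$ the weights barely move during a long window. Within that window NAC-S obtains nearly the service that the converse allows for those weights. The condition $\Lambda^*<1$ says that this is enough, whatever the weights are.

### C. NAC-S: Formal Description

The complete policy consists of Algorithm 1 together with the encoders and controllers of Lemma 1. The next lemma, proved in Appendix D, makes the preceding argument precise.

**Lemma 3.** *Let Assumption 3 hold. Suppose that $2^{p\eta}\Lambda^*<1$ and $0<b_i/\tau\le a_i+\eta$ for all $i$. Then for all sufficiently small $\beta>0$, Algorithm 1 gives*
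$$\sup_t\mathbb E\big[2^{p\max_iQ_{i,t}}\big]<\infty .$$
*The rates and the numbers $b_i$ need not be integers.*

**Theorem 1.** *Under Assumptions 1–3, the system is $p$-stabilizable if and only if $\Lambda^*<1$. In that case NAC-S, with suitable $\tau$ and $\beta$, stabilizes it.*

On a single link, only $n$ weight vectors need to be checked.

**Theorem 2.** *Consider a single link under Assumptions 1–3, with $|\lambda_1|\ge\dots\ge|\lambda_n|\ge1$. The plant is $p$-stabilizable if and only if*
$$|\lambda_1\cdots\lambda_k|^{p/k}\;\rho\Big(\operatorname{diag}\big(2^{-pR(s)/k}\big)P\Big)<1,\qquad k=1,\dots,n.\tag{4}$$

Both theorems are proved in Appendix B.

**Remark 1.** For i.i.d. rates and $p=2$, condition (4) reads
$$\sum_{i\le k}\log|\lambda_i|<-\frac k2\log\mathbb E\big[2^{-2R/k}\big],\qquad k=1,\dots,n.$$
This is the necessary condition of [5], and (4) with $p=2$ is that of [7]. Those papers index the inequalities by invariant subspaces. The new assertion for this case is sufficiency.

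**Remark 2.** For the objective of [1], a policy that depends only on the current network state is asymptotically optimal, and the running summaries serve to learn it. Here the objective is an exponential moment. The dependence on the past is then useful even when $P$ is known, as the next section shows.

## IV. Examples

### A. Erasure Links

Let $p=2$. Each slot carries a packet of $r$ bits, which is lost independently with probability $\varepsilon\in(0,1)$. Put $a_{\max}=\frac12\log(1/\varepsilon)$ and
$$\varphi(a)=\frac12\log\frac{1-\varepsilon}{2^{-2a}-\varepsilon},\qquad 0\le a<a_{\max}.$$
By Theorem 2, the plant is stabilizable if and only if $a_1<a_{\max}$ and
$$r>r^*:=\max_{1\le k\le n}k\,\varphi\Big(\frac{a_1+\dots+a_k}{k}\Big).$$

For comparison, suppose mode $i$ receives a fixed share $r_i$ of each packet, with fractions allowed. The scalar condition for that mode is $r_i>\varphi(a_i)$. Meeting all of these conditions requires $r>r^\circ:=\sum_i\varphi(a_i)$.

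**Proposition 1.** *For every $n$ and $\varepsilon$, the supremum of $r^\circ/r^*$ over plants with $n$ modes and $0<a_1<a_{\max}$ is $1+\frac12+\dots+\frac1n$.*

The proof is in Appendix E. As an illustration, take $\varepsilon=1/4$ and eigenvalues $1.98$, $1.7$ and $1.3$. Then $r^\circ\approx5.65$, so a fixed split needs six bits. With $r=4$, the left sides of (4) are approximately $0.9916$, $0.9993$ and $0.9848$. Four bits therefore stabilize all three modes, although the first mode alone already needs four.

### B. Gaussian Fading Links

Now let a single client send a real number $\chi_t$ in each slot. The server receives $\gamma(S_t)\chi_t+\nu_t$, where $\gamma(s)$ is the fading gain and the $\nu_t$ are standard normal variables independent of each other and of all other randomness. Both ends learn $S_t$ and the received value at the end of the slot. The power constraint is $\mathbb E[\chi_t^2\mid(S_u)_{u\ge0}]\le1$ for every $t$.

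**Theorem 3.** *Under Assumptions 1–3 with $p=2$, the plant is stabilizable over this link if and only if (4) holds with $R(s)=\frac12\log(1+\gamma(s)^2)$.*

The proof is in Appendix F.

## V. NAC-S in Practice

On a single link, Algorithm 1 serves the longest queue whatever $\beta$ and $S_t$ may be. The client can therefore offer the first $r_{\max}$ bits of that queue, padded if necessary, and learn afterwards how long a prefix was delivered. From these acknowledgments it can reproduce the backlogs and the control inputs. Neither end needs to observe the Markov state or to know the current rate in advance. The law of the congestion affects only the choice of $\tau$, which must be larger when the slack in (4) is smaller.

## VI. Conclusion

The known necessary condition for stabilizing a vector plant over a Markov link is also sufficient, and it has an exact extension to shared networks. It is achieved by pricing each mode according to its accumulated backlog. Our results concern whether a moment can be kept finite. Finding the smallest achievable value of that moment is a separate problem that we have not addressed.

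## Appendix A: Proof of Lemma 1

We treat one client and omit its index.

### A. Reduction to Tracking

Choose $K_o$ and $K_c$ so that $A-K_oC$ and $A+BK_c$ have spectral radius below one. The client runs the observer
$$\hat x_0=0,\qquad\hat x_{t+1}=A\hat x_t+Bu_t+\xi_t,\qquad\xi_t=K_o(y_t-C\hat x_t).$$
Its error satisfies
$$x_{t+1}-\hat x_{t+1}=(A-K_oC)(x_t-\hat x_t)+w_t-K_ov_t.$$
Hence $x_t-\hat x_t$ and $\xi_t$ are bounded in $L^\alpha$ and are functions of the initial state and the noise alone.

Write $\hat x_t=z_t+z'_t$, where $z_0=z_0'=0$ and
$$z_{t+1}=Az_t+\xi_t,\qquad z'_{t+1}=Az'_t+Bu_t.$$
The server knows $z'_t$. Given an estimate $\hat z_t$, it applies $u_t=K_c(\hat z_t+z'_t)$, so that
$$\hat x_{t+1}=(A+BK_c)\hat x_t+BK_c(\hat z_t-z_t)+\xi_t .$$
Minkowski's inequality gives
$$\sup_t\|x_t\|_p\le c\big(1+\sup_t\|z_t-\hat z_t\|_p\big).\tag{5}$$

Pass to real Jordan coordinates. The stable coordinates of $z_t$ are bounded in $L^p$, and we estimate them by zero. From now on $z_t$ and $\xi_t$ denote the remaining coordinates, one for each mode, so that $z_{t+1}=Jz_t+\xi_t$. For some $c_0\ge1$, the $s$th power of the Jordan block containing coordinate $i$ has operator norm at most $c_0(1+s)^n2^{sa_i}$.

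### B. The Quantizer

Define
$$G_i=\lceil c_0(1+\tau)^n2^{\tau a_i}\rceil,\qquad b_i=\lceil\log(4G_i+2)\rceil,$$
$$G=\max_iG_i,\qquad\Gamma=(2G)^{\alpha/(\alpha-p)}.$$
For all large $\tau$ we have $a_i<b_i/\tau\le a_i+\eta$. Fix one such $\tau$ for all clients.

Let $\Phi=J^\tau$, so that $|(\Phi x)_i|\le G_i|x|$. We have $z_{l\tau}=\Phi z_{(l-1)\tau}+\Xi_l$, where $\Xi_l$ is bounded in $L^\alpha$.

The encoder keeps a reference point $\zeta_l$ and a scale $\Delta_l\ge1$, with $\zeta_0=0$ and $\Delta_0=1$. At time $l\tau$ it computes $U_l=z_{l\tau}-\Phi\zeta_{l-1}$.

- If $|U_{l,i}|\le2G_i\Delta_{l-1}$ for every $i$, it rounds each coordinate of $U_l/\Delta_{l-1}$ to a nearest integer, obtaining $Y_l$. It puts $Y_{l,i}$ in queue $i$ and sets $\Delta_l=\max\{1,\Delta_{l-1}/2\}$.
- Otherwise step $l$ *overflows*. The encoder puts an overflow symbol in each of its queues and sets $Y_l=0$ and $\Delta_l=\Gamma\Delta_{l-1}$.

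In both cases $\zeta_l=\Phi\zeta_{l-1}+\Delta_{l-1}Y_l$. Queue $i$ uses at most $4G_i+2$ symbols, so $b_i$ bits suffice. The first $l$ words of queue $i$ determine $\Delta_{l-1}Y_{l,i}$ without help from other queues. None of these variables depends on the network states.

Let $E_l=z_{l\tau}-\zeta_l$.

**Claim A.1.** *The sequences $\Delta_l$ and $E_l$ are bounded in $L^p$.*

*Proof.* The variables $W_l=\sum_{u=1}^l2^{-(l-u)}|\Xi_u|$ are bounded in $L^\alpha$. If $l=0$ or step $l$ does not overflow, then $|E_l|\le\Delta_l$.

Suppose step $l$ overflows. Let $l-k$ be the last earlier step without overflow, or $0$ if there is none. Then $\Delta_{l-1}=\Gamma^{k-1}\Delta_{l-k}$, and $E_u=U_u=\Phi E_{u-1}+\Xi_u$ for $l-k<u\le l$. Therefore
$$\begin{aligned}|E_{l-1}|+|\Xi_l|&\le G^{k-1}\Delta_{l-k}+\sum_{u=0}^{k-1}G^u|\Xi_{l-u}|\\&\le\Delta_{l-1}+(2G)^{k-1}W_l\\&\le\Delta_{l-1}+\Delta_{l-1}^{1-p/\alpha}W_l .\end{aligned}\tag{6}$$
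The last step uses $2G=\Gamma^{1-p/\alpha}$ and $\Delta_{l-k}\ge1$.

Because step $l$ overflows, some $i$ satisfies
$$2G_i\Delta_{l-1}<|U_{l,i}|\le G_i(|E_{l-1}|+|\Xi_l|).$$
With (6), this gives $\Delta_{l-1}<W_l^{\alpha/p}$. Hence $\Delta_l\le\Gamma W_l^{\alpha/p}$ and, by (6) again, $|E_l|\le2GW_l^{\alpha/p}$.

At every step, then,
$$\Delta_l\le\tfrac12\Delta_{l-1}+1+\Gamma W_l^{\alpha/p},\qquad|E_l|\le\Delta_l+2GW_l^{\alpha/p}.$$
Since $W_l^{\alpha/p}$ is bounded in $L^p$, the claim follows from Minkowski's inequality. ∎

### C. The Decoder

Let $l=\lfloor t/\tau\rfloor$ and let $\mathbf e_i$ be the $i$th coordinate vector. By Claim A.1, $z_t$ differs by a term bounded in $L^p$ from
$$J^{t-l\tau}\zeta_l=\sum_i\sum_{u=1}^l\Delta_{u-1}Y_{u,i}\,J^{t-u\tau}\mathbf e_i .$$
The server takes $\hat z_t$ to be the sum of the terms whose words were completely delivered before slot $t$. In queue $i$, the missing terms are the last $d_i=\lceil Q_{i,t}/b_i\rceil$.

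Condition on all network states. This fixes each $d_i$ and leaves the law of the noise and of the encoder's variables unchanged. We have $\|\Delta_{u-1}Y_{u,i}\|_p\le c$. Since $b_i/\tau>a_i$, we also have $|J^s\mathbf e_i|\le c\,2^{sb_i/\tau}$. The conditional $L^p$ norm of $z_t-\hat z_t$ is thus at most
$$c+c\sum_i\sum_{u=1}^{d_i}2^{ub_i}\le c\,2^{\max_iQ_{i,t}}.$$
Take $p$th powers, average over the network states, and apply (5). ∎

## Appendix B: Proof of Theorems 1 and 2

*Proof of Theorem 1.* Necessity is Lemma 2. If $\Lambda^*<1$, choose $\eta>0$ with $2^{p\eta}\Lambda^*<1$. Take $\tau$ and $b$ from Lemma 1, and then $\beta$ from Lemma 3. The allocation of Algorithm 1 depends only on the network states, so the two lemmas give stability. ∎

For Theorem 2 and for later use, we record a consequence of the Perron–Frobenius theorem. The irreducible matrix $M_\theta$ has a positive right eigenvector $f_\theta$ with eigenvalue $\Lambda(\theta)$. In particular,
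$$M_\theta(s,s')f_\theta(s')\le\Lambda^*f_\theta(s).$$
The positive entries of $M_\theta$ are bounded away from zero uniformly in $\theta$. By irreducibility, $\max f_\theta/\min f_\theta\le\kappa$ for some $\kappa$ independent of $\theta$. Comparing the all-ones vector with $f_\theta$ gives
$$\kappa^{-1}\Lambda(\theta)^L\le\mathbb E\Big[\prod_{u=t}^{t+L-1}g_\theta(S_u)^p\,\Big|\,S_0,\dots,S_t\Big]\le\kappa\Lambda(\theta)^L,\tag{7}$$
because the conditional expectation equals $(M_\theta^L\mathbf 1)(S_t)$.

*Proof of Theorem 2.* Here $\psi(\theta,s)=R(s)\max_i\theta_i$. Let $\theta^{(k)}$ be uniform on the first $k$ modes. The left side of (4) is $\Lambda(\theta^{(k)})$, so it suffices to show that $\Lambda^*=\max_k\Lambda(\theta^{(k)})$.

Sorting $\theta$ in decreasing order preserves $\psi$ and does not decrease $\theta\cdot a$. It therefore does not decrease $\Lambda$. A sorted $\theta$ is a convex combination $\sum_k\omega_k\theta^{(k)}$. On sorted vectors $\psi(\theta,s)=R(s)\theta_1$ is linear, so $g_\theta=\prod_kg_{\theta^{(k)}}^{\omega_k}$. Apply Hölder's inequality in (7), take $L$th roots, and let $L\to\infty$. This gives
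$$\Lambda(\theta)\le\prod_k\Lambda(\theta^{(k)})^{\omega_k}\le\max_k\Lambda(\theta^{(k)}).\qquad∎$$

## Appendix C: Proof of Lemma 2

We use two standard facts about random vectors in $\mathbb R^k$ [18]. The entropy power inequality states that for independent $X$ and $W$,
$$2^{2h(X+W)/k}\ge2^{2h(X)/k}+2^{2h(W)/k}.$$
The maximum entropy bound states that $2^{ph(X)/k}\le c\,\mathbb E|X|^p$, with $c$ depending only on $k$ and $p$.

Fix a stabilizing policy and $\theta\in\Theta$. In Steps 1 and 2 we condition on the whole sequence $\mathbf S$ of network states. Almost surely, the conditional $p$th moments of all plant states are finite.

**Step 1: One group of modes.** Let $a_j(k)$ be the sum of the $k$ largest $a_i$ with $i\in\mathcal I_j$. Call $k\ge1$ a *break* of client $j$ if $k=|\mathcal I_j|$, or if the $k$th largest of these numbers strictly exceeds the next one.

For a break $k$, the real Jordan decomposition gives a linear map $\Pi$ onto $\mathbb R^k$ and a matrix $A'$ with $\Pi A_j=A'\Pi$ and $\log|\det A'|=a_j(k)$. The vector $X_t=\Pi x_{j,t}$ satisfies
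$$X_{t+1}=A'X_t+\Pi B_ju_{j,t}+\Pi w_{j,t}.$$

There is a constant $c_1>0$ with $2^{2h(\Pi w_{j,t})/k}\ge c_1$ for all $j,k,t$. To see this, complete $\Pi$ to an invertible map. The entropy of the full image of $w_{j,t}$ is bounded below, and that of the added coordinates is bounded above by the moment assumption. Subadditivity of entropy gives the bound.

Let $F_t$ be the transcript of all bits sent before slot $t$. For $t\ge1$ put
$$N_{j,k,t}=2^{2h(X_t\mid F_t)/k}.$$
Since $w_{j,t-1}$ is independent of $(X_{t-1},F_t)$, we have $N_{j,k,t}\ge c_1$. The maximum entropy bound gives
$$N_{j,k,t}^{p/2}\le c\,\mathbb E\big[|x_{j,t}|^p\mid\mathbf S\big].\tag{8}$$

Each message is a function of the earlier transcript and of its sender's initial state and noise. The event that $F_t$ takes a given value is therefore an intersection of separate events for the individual clients. Hence the clients' initial states and noises remain independent across clients given $F_t$, and only the message of client $j$ carries information about $X_t$. Its length is determined by $F_t$. Writing $\bar r_t=\mathbb E[r_t\mid\mathbf S]$, we obtain
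$$h(X_t\mid F_{t+1})\ge h(X_t\mid F_t)-\bar r_{j,t}.\tag{9}$$

The input $u_{j,t}$ is a function of $F_{t+1}$. Apply the entropy power inequality for each value of $F_{t+1}$, and average using the convexity of $x\mapsto\log(2^{2x/k}+c_1)$. With (9), this gives
$$N_{j,k,t+1}\ge2^{2(a_j(k)-\bar r_{j,t})/k}N_{j,k,t}+c_1.\tag{10}$$

**Step 2: Combining the groups.** Write $\pi_j=\pi_j(\theta)$, and consider only clients with $\pi_j>0$. Set $a_j(0)=0$ and extend $a_j(\cdot)$ linearly between integers. This function is affine between consecutive points of the set consisting of $0$ and the breaks.

Let $k_j=\sum_{i\in\mathcal I_j}\theta_i/\pi_j$. The numbers $\theta_i/\pi_j$ lie in $[0,1]$, so
$$\sum_{i\in\mathcal I_j}\theta_ia_i\le\pi_ja_j(k_j).$$
Write $k_j=\sum_k\mu_{j,k}\,k$ as a convex combination of two consecutive points of the set above. For each break $k$, put $\omega_{j,k}=\pi_j\mu_{j,k}k$. Summing over breaks,
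$$\sum_k\omega_{j,k}=\sum_{i\in\mathcal I_j}\theta_i,\qquad\sum_k\frac{\omega_{j,k}a_j(k)}k=\pi_ja_j(k_j),\qquad\sum_k\frac{\omega_{j,k}}k\le\pi_j .$$
In particular, the $\omega_{j,k}$ sum to one. Since $\bar r_t$ lies in the convex hull of $\mathcal R(S_t)$,
$$\sum_{j,k}\omega_{j,k}\frac{a_j(k)-\bar r_{j,t}}k\ge\theta\cdot a-\psi(\theta,S_t).$$

Let $\bar N_t=c_1^{-1}\prod_{j,k}N_{j,k,t}^{\omega_{j,k}}$. A weighted geometric mean is superadditive by Hölder's inequality. Thus (10) yields
$$\bar N_1\ge1,\qquad\bar N_{t+1}\ge g_\theta(S_t)^2\bar N_t+1 .$$
Define $Z_1=1$ and $Z_{t+1}=g_\theta(S_t)^2Z_t+1$. Then $Z_t\le\bar N_t$, and $Z_t$ depends only on states before time $t$. Averaging (8) over $\mathbf S$ and using stability gives
$$\sup_t\mathbb E\,Z_t^{p/2}<\infty.\tag{11}$$

**Step 3: The strict inequality.** Suppose $\Lambda(\theta)\ge1$, and let $H_t=\mathbb E[f_\theta(S_t)Z_t^{p/2}]$. The Markov property and the eigenvector equation give
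$$\mathbb E\big[f_\theta(S_{t+1})(Z_{t+1}-1)^{p/2}\big]=\Lambda(\theta)H_t\ge H_t .$$
Therefore
$$H_{t+1}-H_t\ge(\min f_\theta)\,\mathbb E\big[Z_{t+1}^{p/2}-(Z_{t+1}-1)^{p/2}\big].$$
By (11) and Markov's inequality, there is a $z_*$ with $\Pr(Z_t\le z_*)\ge\frac12$ for all $t$. The function $z^{p/2}-(z-1)^{p/2}$ is positive on $[1,\infty)$ and has a positive minimum on $[1,z_*]$. So $H_t$ grows at least linearly, which contradicts (11).

Hence $\Lambda(\theta)<1$ for every $\theta$, and $\Lambda^*<1$. ∎

## Appendix D: Proof of Lemma 3

Choose a multiple $L$ of $\tau$ with $\kappa(2^{p\eta}\Lambda^*)^L\le\frac14$, where $\kappa$ is the constant in (7). Put
$$D=L\big(r_{\max}+\max_ib_i\big),\qquad\delta=\exp(2\beta D)-1 .$$
Take $\beta$ small enough that $4p\delta D\le1$, and let $V_0=D+\beta^{-1}\ln(n/\delta)$.

Fix $t$ and write $\theta=\theta(Q_t)$. During the next $L$ slots, no backlog moves by more than $D$. By (2), if $|Q-Q_t|\le D$ then each ratio $\theta_i(Q)/\theta_i$ lies between $\exp(-2\beta D)$ and $\exp(2\beta D)$. Consequently,
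$$\sum_i|\theta_i(Q)-\theta_i|\le\delta.\tag{12}$$

**Claim D.1.** *If $V(Q_t)\ge V_0$, then*
$$V(Q_{t+L})-V(Q_t)\le\sum_{u=t}^{t+L-1}\big(\theta\cdot a+\eta-\psi(\theta,S_u)\big)+4\delta D .$$

*Proof.* The mean value theorem and (12) give
$$V(Q_{t+L})-V(Q_t)\le\theta\cdot(Q_{t+L}-Q_t)+\delta D .$$
Let $\ell_i\in[0,D]$ be the padding sent for queue $i$ during the window. By (1),
$$Q_{t+L}-Q_t=\frac L\tau\,b-\sum_{u=t}^{t+L-1}\sigma_u+\ell .$$
We bound the three terms in turn.

*Arrivals.* We have $(L/\tau)\,\theta\cdot b\le L(\theta\cdot a+\eta)$.

*Service.* Both $\theta'\mapsto\theta'\cdot\sigma_u$ and $\theta'\mapsto\psi(\theta',S_u)$ are $r_{\max}$-Lipschitz in the $\ell_1$ norm. By (3) and (12),
$$\theta\cdot\sigma_u\ge\psi(\theta,S_u)-2\delta r_{\max}.$$
The error terms sum to at most $2\delta D$ over the window.

*Padding.* If $Q_{i,t}\ge D$, then queue $i$ cannot run out during the window, so $\ell_i=0$. If $Q_{i,t}<D$, then (2) gives $\theta_i\le\exp(\beta(D-V_0))=\delta/n$. Thus $\theta\cdot\ell\le\delta D$.

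Adding these bounds proves the claim. ∎

The vector $\theta$ is determined by the states before time $t$. On the event $V(Q_t)\ge V_0$, Claim D.1 and (7) therefore give
$$\mathbb E\big[2^{p(V(Q_{t+L})-V(Q_t))}\mid S_0,\dots,S_t\big]\le2^{4p\delta D}\kappa\,(2^{p\eta}\Lambda^*)^L\le\tfrac12 .$$
On the complementary event, $V(Q_{t+L})\le V_0+D$. Hence
$$\mathbb E\,2^{pV(Q_{t+L})}\le\tfrac12\,\mathbb E\,2^{pV(Q_t)}+2^{p(V_0+D)} .$$
The backlogs at times $t<L$ are bounded deterministically, so iteration shows that $\sup_t\mathbb E\,2^{pV(Q_t)}<\infty$. The lemma follows because $V(Q)\ge\max_iQ_i$. Integrality was not used. ∎

## Appendix E: Proof of Proposition 1

Write $\bar a_k=(a_1+\dots+a_k)/k$. Since $\varphi$ is increasing, $\varphi(a_k)\le\varphi(\bar a_k)\le r^*/k$. Summing over $k$ gives the upper bound.

For the lower bound, note that $\varphi$ maps $[0,a_{\max})$ onto $[0,\infty)$. Given $K>0$, choose $a_k$ with $\varphi(a_k)=K/k$. Then $r^\circ=K\sum_k1/k$.

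Let $d(a)=2^{-2a}-\varepsilon$. Bounding its derivative on $[0,a_{\max}]$ gives
$$2\varepsilon\ln2\,(a_{\max}-a)\le d(a)\le2\ln2\,(a_{\max}-a).$$
Also $a_{\max}-\bar a_k\ge(a_{\max}-a_k)/k$. Hence $d(\bar a_k)\ge\varepsilon\,d(a_k)/k$, and so
$$k\varphi(\bar a_k)\le K+\frac k2\log\frac k\varepsilon .$$
Thus $r^*\le K+\frac n2\log(n/\varepsilon)$. Letting $K\to\infty$ completes the proof. ∎

## Appendix F: Proof of Theorem 3

By the proof of Theorem 2, which does not use integrality, (4) is equivalent to $\Lambda^*<1$ for the real rates $R(s)$.

**Necessity.** In Appendix C, let $F_t$ consist of the values received before slot $t$. Given $\mathbf S$, the value received in slot $t$ has second moment at most $1+\gamma(S_t)^2$. The information it carries about $X_t$, given $F_t$, is therefore at most
$$h\big(\gamma(S_t)\chi_t+\nu_t\big)-h(\nu_t)\le R(S_t).$$
So (9) holds with $\bar r_t=R(S_t)$, and the rest of that proof is unchanged.

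**Sufficiency.** Choose $\eta>0$ with $2^{2\eta}\Lambda^*<1$, and let $r_{\max}=\max_sR(s)$. Run Algorithm 1 on real-valued backlogs, with $\tau=1$ and $b_i=a_i+\eta$. Lemma 3 gives $\sup_t\mathbb E\,2^{2\max_iQ_{i,t}}<\infty$.

Write $Q'_t=(Q_t-\sigma_t)^+$. Modes of equal modulus have equal arrivals. Service lowers only a longest backlog, and by at most $r_{\max}$. By induction, the backlogs of two such modes differ by at most $r_{\max}$, both in $Q_t$ and in $Q'_t$.

By (5), it suffices to track $z_{t+1}=Jz_t+\xi_t$. Rescale the real Jordan basis so that the superdiagonal blocks of $J$ are $\epsilon$ times the identity, where $\epsilon>0$ satisfies $2^{r_{\max}+1}\epsilon\le(2^\eta-1)/2$. Let $O$ be the orthogonal block diagonal matrix formed from the signs and rotations of the eigenvalues. It commutes with $J$.

Then $\tilde z_t=O^{-t}z_t$ satisfies $\tilde z_{t+1}=\tilde J\tilde z_t+\tilde\xi_t$, where $\tilde J=O^{-1}J$ and $\sup_t\|\tilde\xi_t\|_2\le c_2<\infty$. The diagonal entries of $\tilde J$ are the $|\lambda_i|$. Its off-diagonal entries connect only modes of equal modulus, and their absolute values sum to at most $2\epsilon$ in each row. Choose $K>0$ with $c_2/K\le(2^\eta-1)/2$.

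Both ends keep the same estimate of $\tilde z_t$, starting from zero. Let $E_t$ be its error. With norms taken conditionally on $\mathbf S$, we maintain
$$\|E_{i,t}\|_2\le K2^{Q_{i,t}}\quad\text{for all }i.\tag{13}$$
This holds at $t=0$.

Let $i$ be the mode served in slot $t$. This choice does not depend on $S_t$. The client uses the linear feedback step of Elias and Schalkwijk–Kailath and sends $\chi_t=E_{i,t}/(K2^{Q_{i,t}})$. By (13), this meets the power constraint. Writing $\gamma=\gamma(S_t)$, both ends add $K2^{Q_{i,t}}\gamma/(1+\gamma^2)$ times the received value to coordinate $i$ of the estimate. The corrected error in that coordinate is
$$E'_{i,t}=\frac{E_{i,t}-K2^{Q_{i,t}}\gamma\,\nu_t}{1+\gamma^2},\qquad\text{so}\qquad\|E'_{i,t}\|_2\le K2^{Q_{i,t}-R(S_t)}.$$
The other coordinates are unchanged. Hence $\|E'_{i,t}\|_2\le K2^{Q'_{i,t}}$ for every $i$.

Both ends now multiply the estimate by $\tilde J$, which gives $E_{t+1}=\tilde JE'_t+\tilde\xi_t$. Since $Q'_{i,t}\ge0$ and $|\lambda_i|\ge1$,
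$$\|E_{i,t+1}\|_2\le K2^{Q'_{i,t}}\Big(|\lambda_i|+2^{r_{\max}+1}\epsilon+\frac{c_2}K\Big)\le K2^{Q'_{i,t}+a_i+\eta}=K2^{Q_{i,t+1}} .$$
This proves (13) for all $t$. Squaring and averaging over $\mathbf S$ bounds the tracking error in $L^2$. Multiplying the estimate by the orthogonal matrix $O^t$ and applying (5) completes the proof. ∎
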